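# On Upper Semi-continuity Criteria for Constraint Qualifications of Infinite Systems of Convex Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** In every Banach space, the BCQ and the Abadie CQ relative to a closed convex set $C$ are each characterized by the upper semi-continuity, along a suitable class of nets, of a single multifunction. The constraints are continuous and convex, but their supremum need not be finite or attained. Norm convergent sequences suffice when $C$ is boundedly weakly compact. For such $C$, and for a continuous supremum attained on a dense subset of $C$, a necessary condition of Ye and Li involving two multifunctions is proved to be sufficient. In reflexive spaces, and among feasible sets meeting the relative interior of $C$, we determine exactly those for which the multifunction of the active constraints always suffices alone.

**Keywords** system of convex inequalities, basic constraint qualification, Abadie constraint qualification, upper semi-continuity

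**MR(2020) Subject Classification** 90C34, 90C25; 49J53, 52A07

## 1 Introduction

Let $C$ be a closed convex set in a real Banach space $X$, and let $\{g_i:i\in I\}$ be an arbitrary nonempty family of continuous convex functions from $X$ to $\mathbb R$. We study the system

$$g_i(x)\le 0,\quad i\in I. \tag{SCI}$$

Its solution set is denoted by $S$, and $K:=C\cap S$ is assumed to be nonempty. The sup-function $G:=\sup_{i\in I}g_i$, which may take the value $+\infty$, describes $S$ by the single inequality

$$G(x)\le 0. \tag{SSCI}$$

Write $\mathcal I(z):=\{i\in I:g_i(z)=G(z)\}$, and let $\mathcal N'(z)$ be the convex cone generated by the sets $\partial g_i(z)$, $i\in\mathcal I(z)$. When $G$ is finite and continuous, put

$$P(z):=N_C(z)+\mathcal N'(z),\qquad M(z):=N_C(z)+\operatorname{cone}\partial G(z). \tag{1.1}$$

The basic constraint qualification (BCQ) governs the multiplier rule in convex optimization and constrained approximation; see [1–3]. For $C=X=\mathbb R^n$ and $\mathcal I(z)\ne\emptyset$ near the reference point $x$, Li, Nahak and Singer [1] characterized it by the upper semi-continuity of both $P$ and $M$. Ye and Li [4, Theorem 3.1] treated reflexive spaces and general $C$ under the same assumption on $\mathcal I$. They showed that semi-continuity of $P$ and $M$ at $x$ is sufficient for the BCQ, and that semi-continuity restricted to $C$ is necessary. Equivalences are stated there only when $C$ is a subspace, $x\in\operatorname{int}C$, $\operatorname{int}S=\emptyset$ or $C\cap\operatorname{int}S\ne\emptyset$.

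Later work has produced formulae for normal cones that need no qualification. Cabot and Thibault [5] expressed the normal cone to a sublevel set, or to a finite intersection of them, by limits of subgradients at nearby points. They used sequences in reflexive spaces and nets in general. Infinite families are treated through $\varepsilon$-subdifferentials in [6, 7], and through fuzzy calculus in [8]. Semi-continuity of cones of gradients also serves as a constraint qualification in nonlinear programming [9, 10].

Three questions about the theorem of Ye and Li remain. Is their necessary condition always sufficient? Can the assumptions on $X$, $G$ and $\mathcal I$ be removed? Are two multifunctions needed?

In Section 3 we answer the first question affirmatively, for every boundedly weakly compact $C$ in any Banach space (Theorem 3.2). For the second, we replace the active constraints by those reaching a threshold, which may lie arbitrarily close to $G$ when $G$ is continuous. One multifunction then characterizes the BCQ with no assumption on $G$ or $\mathcal I$ (Theorem 3.1). This criterion uses nets in general, and norm convergent sequences when $C$ is boundedly weakly compact.

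In Section 4 we answer the third question for reflexive $X$ and $K\cap\operatorname{ri}C\neq\emptyset$. For instance, let $C=X$ and $N_S(x)\ne\{0\}$. Then $M$ can be omitted for all systems with solution set $S$ precisely when $S$ has an interior point or coincides near $x$ with a hyperplane. All these results are also proved for the Abadie CQ.

## 2 Preliminaries

The closed unit balls of $X$ and $X^*$ are $B$ and $B^*$, and $B_H:=B\cap H$ for a subspace $H$. The distance function and support function of a set $A$ are $d_A$ and $\sigma_A$. The convex cone $\operatorname{cone}A$ generated by $A$ always contains $0$, even if $A=\emptyset$. For convex $A$ and $x\in A$, let $T_A(x)$ be the closure of $\operatorname{cone}(A-x)$, and let $N_A(x):=(A-x)^\circ$, where $^\circ$ denotes the negative polar. Polars of subsets of $X^*$ are taken in $X$. For a multifunction $Q$ with values in $X^*$, $\overline Q(z)$ is the weak\* closure of $Q(z)$.

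Throughout, $Z$ is the closed linear span of $C-C$, and $\operatorname{ri}C$ is the interior of $C$ in its closed affine hull. We call $C$ *boundedly weakly compact* if it meets each closed ball in a weakly compact set. This is automatic in a reflexive space. For $x\in K$, put

$$N'(x):=\operatorname{cone}\bigcup\{\partial g_i(x):g_i(x)=0\}.$$

**Definition 2.1** (cf. [1, 2, 4]) *The system (SCI) satisfies the BCQ relative to $C$ at $x\in K$ if $N_K(x)=N_C(x)+N'(x)$. It satisfies the Abadie CQ relative to $C$ at $x$ if $N_K(x)$ is the weak\* closure of this sum.*

**Definition 2.2** *A threshold is an upper semi-continuous function $\tau:C\to[0,\infty)$ with $\tau=0$ on $K$ and $\tau<G$ on $C\setminus K$. We associate with it the multifunction*

$$P_\tau(z):=N_C(z)+\operatorname{cone}\bigcup\{\partial g_i(z):g_i(z)\ge\tau(z)\},\quad z\in C.$$

The function $\tau=0$ is always a threshold. If $G$ is finite and continuous, so is $(G-\omega(G^+))^+$ for any continuous $\omega:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$, however small.

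For $x\in K$ we have $P_\tau(x)=N_C(x)+N'(x)$. Since $\tau\ge0$, the subgradient inequality gives

$$\langle y^*,u-z\rangle\le0\qquad(z\in C,\ y^*\in\overline{P_\tau}(z),\ u\in K). \tag{2.1}$$

In particular $\overline{P_\tau}(x)\subseteq N_K(x)$, so only one inclusion in Definition 2.1 needs proof. If $G$ is finite and continuous, then $P\subseteq M$, and $P(x)=N_C(x)+N'(x)$ whenever $x\in K$ and $G(x)=0$.

**Definition 2.3** *A net $(z_\alpha,y_\alpha^*)$ in $C\times X^*$ converges admissibly to $(x,y^*)$ if*

$$\|z_\alpha-x\|\to0,\qquad y_\alpha^*\to y^*\ \text{weak}^*,\qquad\langle y_\alpha^*,z_\alpha-x\rangle\to0.$$

*A multifunction $Q:C\to2^{X^*}$ is called*

(a) *(N)-usc at $x$ if $y^*\in Q(x)$ whenever a net in its graph converges admissibly to $(x,y^*)$;*

(b) *(W\*)-usc at $x$ if this holds for those nets with $\{y_\alpha^*\}$ bounded;*

(c) *(S)-usc at $x$ if this holds for sequences converging in norm.*

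Thus (a) $\Rightarrow$ (b) $\Rightarrow$ (c), and all three notions are restricted to $C$. The last condition in admissible convergence comes from sequential convex calculus [5, 11]. It is automatic for bounded nets.

**Remark 2.1** If $X$ is reflexive, (b) is the (W)-upper Kuratowski semi-continuity restricted to $C$ of [4], which uses weakly convergent sequences. Indeed, such sequences are bounded. Conversely, let $y^*$ be the limit of a net as in (b), with bound $R$. Then $y^*$ is in the weak closure of each set

$$A_n:=RB^*\cap\bigcup\{Q(z):z\in C,\ \|z-x\|<1/n\}.$$

By Day's form of the Eberlein–Šmulian theorem [12, Section 2.8], $y^*$ is the weak limit of a sequence in $A_n$. These countably many sequences lie in a ball of a separable reflexive subspace, and that ball is weakly metrizable. Hence we can choose $y_n^*\in A_n$ converging weakly to $y^*$.

We use the Krein–Šmulian theorem: a convex subset of $X^*$ is weak\* closed if its intersection with each $RB^*$ is so [12]. We also use the usual sum and maximum rules for finitely many continuous convex functions, and Ekeland's principle [13] in the following form.

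**Proposition 2.1** *Let $D\subseteq X$ be closed, let $\varphi:D\to(-\infty,+\infty]$ be lower semi-continuous, and let $\varepsilon>0$. If $a\in D$ and $\varphi(a)\le\inf_D\varphi+\varepsilon^2<\infty$, then some $b\in D$ with $\|b-a\|\le\varepsilon$ and $\varphi(b)\le\varphi(a)$ minimizes $\varphi+\varepsilon\|\cdot-b\|$ on $D$.*

## 3 Semi-continuity Criteria for the BCQ and the Abadie CQ

The results involving $P$ and $M$ use the following assumption at $x\in K$. It is weaker than the assumptions of [4, Theorem 3.1].

**(A)** $G$ is finite and continuous, $G(x)=0$, and $\Omega:=\{z\in C:\mathcal I(z)\ne\emptyset\}$ is dense in a neighbourhood of $x$ relative to $C$.

Since $d_C(x+td)=o(t)$ for $d\in T_C(x)$, (A) implies that

$$\text{each } d\in T_C(x)\text{ is a limit of } n(z_n-x)\text{ with } z_n\in\Omega. \tag{3.1}$$

Three lemmas precede the main theorems.

**Lemma 3.1** *Let $x\in K$, and let $(z_\alpha,y_\alpha^*)$ converge admissibly to $(x,y^*)$. Suppose either that $y_\alpha^*\in\overline{P_\tau}(z_\alpha)$ for all $\alpha$, or that (A) holds and $y_\alpha^*\in\overline M(z_\alpha)$ for all $\alpha$. Then $y^*\in N_K(x)$.*

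*Proof* If $\langle y_\alpha^*,u-z_\alpha\rangle\le0$ eventually, then $\langle y^*,u-x\rangle\le0$. It is therefore enough to obtain the former inequality for all $u$ in a dense subset of $K$.

In the first case this is (2.1). In the second, the inequality holds whenever $u\in C$ and $G(u)\le G(z_\alpha)$. If $G\ge0$ on $C$, every $u\in K$ qualifies. Otherwise $\{u\in C:G(u)<0\}$ is dense in $K$ by convexity. Each of its points qualifies eventually, because $G(z_\alpha)\to0$. ∎

For one inequality, $C=X$ and $\tau=0$, the next lemma is essentially the formula of Cabot and Thibault [5]. Here the family is arbitrary, all subgradients are taken at one point of $C$, and all constraints used reach the prescribed threshold.

**Lemma 3.2** *Let $\tau$ be a threshold, $x\in K$ and $y^*\in N_K(x)$. Then a net in the graph of $P_\tau$ converges admissibly to $(x,y^*)$. If $C$ is boundedly weakly compact, a sequence in this graph converges to $(x,y^*)$ in norm.*

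*Proof* Assume $x=0$, put $D:=C\cap B$, and let $0<\varepsilon<1/2$. Take $L=X$ if $C$ is boundedly weakly compact, and otherwise let $L$ be any finite-dimensional subspace. In both cases,

$$\text{every net in } D\text{ along which } d_L\to0\text{ has a weak cluster point in } D\cap L. \tag{3.2}$$

We shall find $z\in C$, $z^*\in P_\tau(z)$ and $v^*\in L^\perp$ such that

$$\|z\|\le2\varepsilon,\qquad\|y^*-z^*-v^*\|\le2\varepsilon,\qquad\langle v^*,z\rangle\ge0. \tag{3.3}$$

There is $\eta>0$ such that $\langle y^*,u\rangle\le\varepsilon^2$ for all $u\in D\cap L$ with $G(u)\le2\eta$. Otherwise (3.2) and the weak lower semi-continuity of $G$ would give $u\in K$ with $\langle y^*,u\rangle\ge\varepsilon^2$. Put

$$\lambda:=(\|y^*\|+1)/\eta,\qquad\varphi:=-y^*+\lambda(G-\eta)^+.$$

Then $\varphi(0)=0$ and $\varphi\ge-\varepsilon^2$ on $D\cap L$. By Proposition 2.1, there is $b\in D\cap L$ with $\|b\|\le\varepsilon$, $\varphi(b)\le0$ and

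$$\varphi(u)+\varepsilon\|u-b\|\ge\varphi(b)\qquad(u\in D\cap L). \tag{3.4}$$

Choose $i_0\in I$ with $\max\{\eta,g_{i_0}(b)\}>\tau(b)$. Any index works if $b\in K$, and otherwise one exists because $G(b)>\tau(b)$. By the upper semi-continuity of $\tau$, there is $\delta\in(0,\varepsilon]$ such that

$$\max\{\eta,g_{i_0}\}>\tau\quad\text{on } C\cap(b+\delta B). \tag{3.5}$$

For finite $F\subseteq I$ containing $i_0$, and for $m\in\mathbb N$, define

$$h_F:=\max\{\eta,\max_{i\in F}g_i\},\qquad\varphi_{F,m}:=-y^*+\lambda(h_F-\eta)+\varepsilon\|\cdot-b\|+m\,d_L.$$

These continuous convex functions increase with $(F,m)$. On $L$, the supremum of the $\varphi_{F,m}$ is $\varphi+\varepsilon\|\cdot-b\|$.

We claim that $\inf_D\varphi_{F,m}\ge\varphi(b)-\delta^2$ for some $(F,m)$. If not, choose $u_{F,m}\in D$ with $\varphi_{F,m}(u_{F,m})<\varphi(b)-\delta^2$. Then $m\,d_L(u_{F,m})\le\|y^*\|$, so this net has a weak cluster point $u\in D\cap L$. Monotonicity and weak lower semi-continuity give $\varphi_{F,m}(u)\le\varphi(b)-\delta^2$ for every $(F,m)$. This contradicts (3.4).

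Fix $(F,m)$ as in the claim. Since $\varphi_{F,m}(b)\le\varphi(b)$, Proposition 2.1 gives $z\in D$ with $\|z-b\|\le\delta$ that minimizes $\varphi_{F,m}+\delta\|\cdot-z\|$ on $D$. As $\|z\|\le2\varepsilon<1$, we have $N_D(z)=N_C(z)$. The sum rule yields

$$y^*\in N_C(z)+\lambda\,\partial h_F(z)+m\,\partial d_L(z)+2\varepsilon B^*.$$

By (3.5), $h_F(z)>\tau(z)$, so the maximum rule gives $N_C(z)+\lambda\,\partial h_F(z)\subseteq P_\tau(z)$. Each element of $\partial d_L(z)$ vanishes on $L$ and is nonnegative at $z$. This proves (3.3).

If $L=X$, then $v^*=0$, and letting $\varepsilon\to0$ gives the required sequence. In the other case, (2.1) and (3.3) give

$$\|(y^*-z^*)|_L\|\le2\varepsilon,\qquad0\le\langle z^*,z\rangle\le\langle z^*+v^*,z\rangle\le2\varepsilon(\|y^*\|+1).$$

Hence the pairs $(z,z^*)$, indexed by increasing $L$ and decreasing $\varepsilon$, converge admissibly to $(0,y^*)$. ∎

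The third lemma is a version of [1, Lemma 2.2] and [4, Lemma 3.1] in which only points of $C$ are used.

**Lemma 3.3** *Assume (A), and let $Q$ be $P$ or $\overline P$. If $Q$ is (W\*)-usc at $x$, then $Q(x)=\overline M(x)$. In particular, $Q(x)$ is weak\* closed.*

*Proof* Taking $z_\alpha=x$ and applying the Krein–Šmulian theorem, we see that the convex cone $Q(x)$ is weak\* closed. It contains $N_C(x)$ and is contained in $\overline M(x)$. By the bipolar theorem, it remains to show that $\langle v^*,d\rangle\le0$ for $v^*\in\partial G(x)$ and $d\in Q(x)^\circ$.

Since $d\in N_C(x)^\circ=T_C(x)$, we can take $z_n$ as in (3.1). Choose $i_n\in\mathcal I(z_n)$ and $u_n^*\in\partial g_{i_n}(z_n)\subseteq\partial G(z_n)$. As $G$ is Lipschitz near $x$, the sequence $\{u_n^*\}$ is bounded, and it has a weak\* cluster point $u^*\in Q(x)$. The monotonicity of $\partial G$ gives

$$\langle v^*,n(z_n-x)\rangle\le\langle u_n^*,n(z_n-x)\rangle.$$

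Therefore $\langle v^*,d\rangle\le\langle u^*,d\rangle\le0$. ∎

Our first main theorem makes no assumption on $G$ or $\mathcal I$.

**Theorem 3.1** *Let $X$ be a Banach space, $x\in K$, and $\tau$ any threshold. Consider the following statements.*

(i) *The BCQ relative to $C$ holds at $x$.*

(ii) *$P_\tau$ is (N)-usc at $x$.*

(iii) *$P_\tau$ is (W\*)-usc at $x$.*

(iv) *$P_\tau$ is (S)-usc at $x$.*

*Then*

(1) (i) $\Leftrightarrow$ (ii) $\Rightarrow$ (iii) $\Rightarrow$ (iv);

(2) *all four statements are equivalent if $C$ is boundedly weakly compact.*

*Proof* Under (i), $P_\tau(x)=N_K(x)$, so Lemma 3.1 gives (ii). The implications (ii) $\Rightarrow$ (iii) $\Rightarrow$ (iv) follow from the definitions. Under (ii), the first assertion of Lemma 3.2 gives $N_K(x)\subseteq P_\tau(x)$, which is (i). If $C$ is boundedly weakly compact, the second assertion gives the same inclusion under (iv). ∎

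We return to the multifunctions (1.1). The following condition concerns only $C$, $K$ and $x$.

**(H)** There is a closed subspace $H\subseteq Z$ that contains $K-x$ and in which $K-x$ has an interior point. Moreover, either $H=Z$, or $H$ has codimension one in $Z$ and $T_K(x)=T_C(x)\cap H$.

**Theorem 3.2** *Let $X$ be a Banach space, and assume (A) at $x\in K$. Consider the following statements.*

(i) *The BCQ relative to $C$ holds at $x$.*

(ii) *$P$ and $M$ are (N)-usc at $x$.*

(iii) *$P$ and $M$ are (W\*)-usc at $x$.*

(iv) *$P$ is (W\*)-usc and $M$ is (S)-usc at $x$.*

(v) *$P$ is (W\*)-usc at $x$.*

*Then*

(1) (i) $\Leftrightarrow$ (ii) $\Rightarrow$ (iii) $\Rightarrow$ (iv) $\Rightarrow$ (v);

(2) (i)–(iv) *are equivalent if $C$ is boundedly weakly compact;*

(3) (i)–(v) *are equivalent if (H) holds.*

*Proof* (1) Under (i), $N_K(x)=P(x)\subseteq M(x)$. Since $P\subseteq M$, Lemma 3.1 gives (ii). The remaining forward implications are immediate.

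Assume (ii), and apply Lemma 3.2 to (SSCI) with $\tau=0$. The multifunction $P_0$ of that system is contained in $M$, so $N_K(x)\subseteq M(x)$. Lemma 3.3 gives $M(x)\subseteq P(x)$, and (i) follows.

(2) The same argument, with the sequence provided by Lemma 3.2, proves (iv) $\Rightarrow$ (i).

(3) Assume (v) and $x=0$, and write $Q=P$. By Lemma 3.3, $Q(0)$ is weak\* closed. It therefore suffices to show that $Q(0)^\circ\subseteq T_K(0)$.

Suppose that $d\in Q(0)^\circ\setminus T_K(0)$. Then $d\in T_C(0)\subseteq Z$. Choose $k_0\in K$ and $r>0$ with $k_0+rB_H\subseteq K$. For a sufficiently small $\varepsilon>0$,

$$d':=d+\varepsilon k_0\in T_C(0)\setminus T_K(0).$$

By (3.1) there are $z_n\in\Omega$ with $nz_n\to d'$. After discarding finitely many terms, $z_n\notin K$. Choose $i_n\in\mathcal I(z_n)$ and $u_n^*\in\partial g_{i_n}(z_n)$. Then

$$\langle u_n^*,z_n-k\rangle\ge G(z_n)>0\qquad(k\in K),$$

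and in particular $u_n^*|_Z\ne0$. Let $y_n^*\in X^*$ be a norm-one extension of $u_n^*|_Z/\|u_n^*|_Z\|$. Since $Z^\perp\subseteq N_C(z_n)$, we have $y_n^*\in P(z_n)$. Moreover,

$$\langle y_n^*,z_n\rangle>0,\qquad r\|y_n^*|_H\|\le\langle y_n^*,z_n-k_0\rangle. \tag{3.6}$$

Pass to a subnet along which $y_n^*$ converges weak\* to some $y^*$. Then $y^*\in Q(0)$, so

$$\langle y^*,d\rangle\le0\le\langle y^*,d'\rangle. \tag{3.7}$$

Hence $\langle y^*,k_0\rangle\ge0$, and (3.6) shows that $\|y_n^*|_H\|\to0$ along the subnet. This is impossible if $H=Z$.

Otherwise write $Z=H\oplus\mathbb Re$. As $\|y_n^*|_Z\|=1$, the numbers $|\langle y_n^*,e\rangle|$ are eventually bounded away from zero along the subnet. Thus $Z\cap\ker y^*=H$. Since $k_0\in H$, (3.7) now gives $\langle y^*,d\rangle=0$. Consequently $d\in T_C(0)\cap H=T_K(0)$, a contradiction. ∎

The corresponding results for the Abadie CQ are as follows.

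**Theorem 3.3** *Theorems 3.1 and 3.2 remain true when the BCQ is replaced by the Abadie CQ and $P_\tau,P,M$ are replaced by $\overline{P_\tau},\overline P,\overline M$.*

*Proof* The Abadie CQ says that $N_K(x)=\overline{P_\tau}(x)$, or, under (A), that $N_K(x)=\overline P(x)$. Necessity follows from Lemma 3.1, which covers the closures. For sufficiency, the nets and sequences of Lemma 3.2 also lie in the graphs of the closures, and Lemma 3.3 gives $\overline M(x)=\overline P(x)$. The proof of Theorem 3.2(3) applies unchanged with $Q=\overline P$. ∎

By Remark 2.1, we obtain the general converse that is missing from [4, Theorems 3.1 and 3.2].

**Corollary 3.1** *Let $X$ be reflexive, let $C$ be any closed convex set, and assume (A) at $x\in K$. The BCQ (resp. the Abadie CQ) relative to $C$ holds at $x$ if and only if $P$ and $M$ (resp. $\overline P$ and $\overline M$) are (W)-upper Kuratowski semi-continuous at $x$ restricted to $C$.*

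**Remark 3.1** (a) The restriction to $C$ cannot be removed. Following [4], extend $P$ by putting $N_C(z)=(C-z)^\circ$ for $z\notin C$. Take $X=\mathbb R^2$, $C=\{0\}\times\mathbb R$ and

$$g_i(z)=(1+i)z_1-i^2(1+z_2),\quad i\in[-1,1].$$

Then $K=\{0\}\times[-1,\infty)$ and $P(0)=N_K(0)=\mathbb R\times\{0\}$, so the BCQ holds at $0$. At $z=(-\varepsilon,0)$, with $0<\varepsilon<1$, the active gradient is $(1-\varepsilon/2,-\varepsilon^2/4)$ and $N_C(z)=(-\infty,0]\times\{0\}$. Hence $(0,-1)\in P(z)\setminus P(0)$, and the extended $P$ is not upper semi-continuous at $0$.

(b) Corollary 3.1 needs an assumption on $\mathcal I$. For $C=X=\mathbb R$ and $g_n(z)=z-1/n$, both $P=\{0\}$ and $M=[0,\infty)$ are constant, but the BCQ fails at $0$. Theorem 3.1 detects this, since $P_0(0)=\{0\}$ and $P_0(z)=[0,\infty)$ for $z>0$.

(c) The upper semi-continuity of $\tau$ cannot be omitted. On $C=X=\mathbb R^2$, take

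$$g_0(z)=-z_1,\qquad g_n(z)=\max\{z_1,-z_1-1/n\}+z_2^2\quad(n\ge1).$$

Then $G(z)=|z_1|+z_2^2$, $S=\{0\}$ and $N'(0)=\mathbb R\times\{0\}$, so the BCQ fails at $0$. Put $\tau=G-|z_1|/2$ where $z_1\ne0$, and $\tau=G/2$ where $z_1=0$. Then $0<\tau<G$ off $S$. If $z_1<0$, the only gradients that can occur in $P_\tau(z)$ are $(-1,0)$ and $(-1,2z_2)$. If $z_1\ge0$ and $z\ne0$, only $(1,2z_2)$ occurs. Thus $P_\tau$ is (S)-usc at $0$.

## 4 Characterization by the Active Constraints Alone

We now show that (H) is exactly what is needed in order to omit $M$. Let $K\subseteq C$ be a closed convex set. A system (SCI) is called a *representation of $K$* if $C\cap S=K$, $G$ is finite and continuous, and $\mathcal I(z)\ne\emptyset$ for all $z\in X$. If $N_K(x)=N_C(x)$, every representation satisfies the BCQ at $x$, so we exclude this case.

The dichotomy in the following lemma is the one underlying the description of compactly epi-Lipschitzian convex sets by Borwein, Lucet and Mordukhovich [14]. We prove the form that we need.

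**Lemma 4.1** *Let $X$ be reflexive, and let $K\subseteq C$ be closed and convex with $0\in K$. At least one of the following holds.*

(a) *The subspace $H:=\operatorname{span}K$ is closed, and $K$ has an interior point in $H$.*

(b) *There is a weakly null sequence $\{f_k\}$ in $X^*$ with $\|f_k|_Z\|\to1$ and $\sigma_K(f_k)\to0$.*

*Proof* Put $A:=K\cap B$. Suppose first that there are $n\in\mathbb N$ and a finite-dimensional subspace $E\subseteq Z$ such that $n\sigma_A(\phi)\ge\|\phi\|$ for all $\phi\in Z^*$ vanishing on $E$. The set $nA+E$ is closed and convex, so separation gives $B_Z\subseteq nA+E$. Therefore

$$B_H\subseteq nA+(n+1)B_{E\cap H}.$$

The set $(n+1)B_{E\cap H}$ lies in the convex hull of finitely many points $e_1,\dots,e_N$ of $H$. Write $e_l=m(a_l-b_l)$ with $a_l,b_l\in A$ and a common $m>0$, and put $p:=m\sum_lb_l$. Then $e_l+p\in mNA$ for each $l$, whence $p+B_H\subseteq(n+mN)A$. Thus $K$ contains a ball of $H$. Since $K$ is closed and lies in $H$, the subspace $H$ is closed, and (a) holds.

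Suppose now that no such $n$ and $E$ exist. Choose inductively increasing finite-dimensional subspaces $E_n\subseteq Z$ and unit vectors $\phi_n\in Z^*$ with

$$\|\phi|_{E_n}\|\ge\tfrac12\|\phi\|\quad(\phi\in\operatorname{span}\{\phi_j:j<n\}),\qquad\phi_n|_{E_n}=0,\qquad\sigma_A(\phi_n)<1/n.$$

A weak cluster point of $\{\phi_n\}$ lies in its closed span and vanishes on every $E_n$, so it is zero. By reflexivity, $\phi_n\to0$ weakly.

Extend the $\phi_n$ to $X$ with norm one, pass to a weakly convergent subsequence, and subtract its limit, which lies in $Z^\perp$. We obtain a weakly null sequence $\{\tilde f_k\}$ in $X^*$ with $\|\tilde f_k|_Z\|=1$ and $\sigma_A(\tilde f_k)<1/k$. For $k\ge2$, Proposition 2.1, applied to $-\tilde f_k$ on $A$, and the sum rule give $p_k\in K$ and $f_k\in N_K(p_k)$ with

$$\|p_k\|\le k^{-1/2},\qquad\|f_k-\tilde f_k\|\le k^{-1/2}.$$

As $\sigma_K(f_k)=f_k(p_k)\to0$, (b) holds. ∎

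**Theorem 4.1** *Let $X$ be reflexive, and let $K\subseteq C$ be a closed convex set with $K\cap\operatorname{ri}C\ne\emptyset$. Let $x\in K$ satisfy $N_K(x)\ne N_C(x)$. The following statements are equivalent.*

(i) *Every representation of $K$ for which $P$ is (W\*)-usc at $x$ satisfies the BCQ relative to $C$ at $x$.*

(ii) *Every representation of $K$ for which $\overline P$ is (W\*)-usc at $x$ satisfies the Abadie CQ relative to $C$ at $x$.*

(iii) *Condition (H) holds.*

*Proof* Every representation has $G(x)=0$, since $G(x)<0$ would give $N_K(x)=N_C(x)$. Hence (A) holds, and (iii) implies (i) and (ii) by Theorems 3.2(3) and 3.3.

Suppose that (H) fails, and assume $x=0$. Fix $c\in K$ and $r>0$ with $c+rB_Z\subseteq C$. We shall construct a representation with $P(0)\ne N_K(0)$ and with the following property.

$(*)$ If $z_n\to0$ and $w_n^*\in\mathcal N'(z_n)$, then $w_n^*=\lambda_nu_n^*$, where $\lambda_n\ge0$, $\{u_n^*\}$ is bounded, $\|u_n^*|_Z\|\to1$, and every weak cluster point of $\{u_n^*\}$ belongs to $\mathcal N'(0)$ and vanishes at $c$.

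We distinguish the two cases of Lemma 4.1.

*Case (a).* Since (H) fails, $H\ne Z$. Choose $f\in X^*$ with $f|_H=0$ and $\|f|_Z\|=1$. Then

$$T_C(0)\cap\ker f\ne T_K(0). \tag{4.1}$$

If $H$ has codimension one in $Z$, this follows from the failure of (H). Otherwise the left side contains $c+r(B_Z\cap\ker f)$, which is not contained in $H$, whereas $T_K(0)\subseteq H$.

Let $s_t=1$ for $t\ge0$ and $s_t=-1$ for $t<0$. Consider the system formed by

$$g_*:=-f,\qquad g_t:=d_K^2+(s_t+2t)f-t^2\quad(t\in\mathbb R).$$

Its sup-function is $G=d_K^2+|f|+f^2$, because

$$G-g_t=(|f|-s_tf)+(f-t)^2,\qquad G-g_*=d_K^2+(|f|+f)+f^2.$$

Thus $S=K$. The function $g_t$ is active exactly where $f=t$, and $g_*$ is active exactly on $K$. So the system is a representation of $K$.

We have $\partial(d_K^2)(z)\subseteq2d_K(z)B^*$. Hence $\mathcal N'(z)=\mathbb Rf$ on $K$. For $z\notin K$, the cone $\mathcal N'(z)$ is generated by a single subdifferential, which lies within distance $2d_K(z)+2|f(z)|\,\|f\|$ of $s_{f(z)}f$. Since $f(c)=0$, property $(*)$ follows. Finally, $P(0)=N_C(0)+\mathbb Rf$ differs from $N_K(0)$, because their polars differ by (4.1).

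*Case (b).* By Mazur's theorem, after passing to a subsequence of $\{f_k\}$ we may split $\mathbb N$ into consecutive finite blocks $J_1,J_2,\dots$ with two properties: $\sigma_K(f_k)\le j^{-2}$ for $k\in J_j$, and some convex combination of $\{f_k:k\in J_j\}$ has norm at most $j^{-2}$. Define

$$\psi_k:=f_k+\frac{d_K}{j}-\frac2{j^2}\qquad(k\in J_j).$$

These convex functions have a common Lipschitz constant $\Lambda$, are negative on $K$, and tend to zero pointwise. Furthermore,

$$\max_{k\in J_j}\psi_k(z)\ge\frac{d_K(z)}j-\frac{\|z\|+2}{j^2},$$

which is positive for large $j$ if $z\notin K$. Thus $\Psi:=\sup_k\psi_k$ is Lipschitz and vanishes on $K$. At each $z\notin K$ it is positive and attained. Let $k(z)$ be the least index attaining it. Since each $\psi_k$ is negative near $0$,

$$k(z)\to\infty\quad\text{as } z\to0,\ z\notin K. \tag{4.2}$$

We now modify this family so that only one function is active at each point. Put $g_0:=0$ and, for $w\in X\setminus K$,

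$$g_w(z):=\psi_{k(w)}(z)+\sum_{k=1}^\infty2^{-k}\bigl(2\psi_k^+(w)\psi_k(z)-\psi_k^+(w)^2\bigr).$$

Each $g_w$ is convex and Lipschitz. For $a\ge0$ and $t\in\mathbb R$, we have $2at-a^2\le(t^+)^2$, with equality exactly when $a=t^+$. The sup-function of the system is therefore the continuous function

$$G=\Psi+\sum_{k=1}^\infty2^{-k}(\psi_k^+)^2.$$

It is attained by $g_z$ at $z\notin K$, and by $g_0$ exactly on $K$. So $S=K$, and the system is a representation of $K$.

If $g_w$, with $w\notin K$, is active at $z$, then $\psi_k^+(z)=\psi_k^+(w)$ for all $k$. This forces $z\notin K$, $k(z)=k(w)$ and $g_w=g_z$. Consequently

$$\mathcal N'(z)=\{0\}\quad(z\in K),\qquad\mathcal N'(z)=\operatorname{cone}\partial g_z(z)\quad(z\notin K).$$

If $k(z)\in J_j$, then $g_z-f_{k(z)}$ is Lipschitz with constant $1/j+2\Lambda\Psi(z)$. Hence

$$\partial g_z(z)\subseteq f_{k(z)}+\bigl(1/j+2\Lambda\Psi(z)\bigr)B^*.$$

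Together with (4.2), this proves $(*)$ with $\{u_n^*\}$ weakly null. For those $n$ with $z_n\in K$, take $\lambda_n=0$ and $u_n^*=f_n$. Also $P(0)=N_C(0)\ne N_K(0)$.

It remains to show, in both cases, that $P$ and $\overline P$ are (W\*)-usc at $0$. By Remark 2.1, it suffices to consider sequences. Let $z_n\to0$ in $C$, and let $y_n^*\in\overline P(z_n)$ converge weakly to $y^*$. By reflexivity and convexity, $\overline P(z_n)$ is the norm closure of $P(z_n)$. We may therefore assume that

$$y_n^*=\nu_n^*+\lambda_nu_n^*,\qquad\nu_n^*\in N_C(z_n),$$

with $\lambda_n,u_n^*$ as in $(*)$. From $c+rB_Z\subseteq C$ we obtain $r\|\nu_n^*|_Z\|\le\langle\nu_n^*,z_n-c\rangle$. Combining this with $\lambda_n\|u_n^*|_Z\|\le\|y_n^*\|+\|\nu_n^*|_Z\|$ gives

$$\lambda_n\bigl(r\|u_n^*|_Z\|+\langle u_n^*,z_n-c\rangle\bigr)\le r\|y_n^*\|+\langle y_n^*,z_n-c\rangle.$$

By $(*)$, the bracket tends to $r$. The right side is bounded, so $\{\lambda_n\}$ is bounded.

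Along a subsequence, $\lambda_n\to\lambda$ and $u_n^*\to u^*\in\mathcal N'(0)$ weakly. Then $\nu_n^*\to y^*-\lambda u^*$ weakly. This limit lies in $N_C(0)$, because $\{\nu_n^*\}$ is bounded and $z_n\to0$. Thus $y^*\in P(0)$.

Both multifunctions are therefore (W\*)-usc at $0$. Taking $z_n=0$ also shows that $\overline P(0)=P(0)\ne N_K(0)$. Hence (i) and (ii) both fail. ∎

**Corollary 4.1** *Let $C=X$ be reflexive, let $S\subseteq X$ be closed and convex, and let $x\in S$ satisfy $N_S(x)\ne\{0\}$. The following statements are equivalent.*

(i) *For every representation of $S$, the BCQ holds at $x$ if and only if $\mathcal N'$ is (W)-upper Kuratowski semi-continuous at $x$.*

(ii) *Either $\operatorname{int}S\ne\emptyset$, or $S$ coincides with a closed hyperplane in a neighbourhood of $x$.*

*The same holds for the Abadie CQ with $\overline{\mathcal N'}$ in place of $\mathcal N'$.*

*Proof* Here $P=\mathcal N'$ and $Z=X$. Semi-continuity is always necessary, by Theorems 3.2(1) and 3.3. Suppose that $S-x$ lies in a closed subspace $H$ and has an interior point in $H$. By separation, $T_S(x)=H$ exactly when $0$ is such an interior point. Thus (H) is equivalent to (ii), and Theorem 4.1 applies. ∎
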